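# The Misfit Inequality for Weak-to-Strong Generalization Without a Complexity Term

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model trained on the labels of a weak model can be more accurate than its teacher. For least squares over a convex class, Charikar, Pabbaraju and Shiragur [CPS24] proved that this gain is at least the misfit between the two models. With $n$ weakly labeled samples, their inequality loses a term of order $(\mathcal C/n)^{1/4}$, where $\mathcal C$ is the complexity of the strong class.

We remove the complexity term. For the same student and every bounded convex class, it can be replaced by a constant multiple of the student's realized train–test gap on the weak labels, measured in absolute and squared loss. The remaining sampling error is independent of the class. At fixed confidence it is $O(n^{-1/2})$, which is optimal, and at confidence $1-\delta$ it is $O((\log(2/\delta)/n)^{1/3})$. We also give a student that consults the teacher at test time and satisfies the misfit inequality in expectation with no sampling error, for every $n$.

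## 1 Introduction

Large models are increasingly trained on labels from sources less capable than themselves. Burns et al. [B+23] observed that such a student often beats its teacher, and named the effect *weak-to-strong generalization*. True labels are scarce in this setting, so one would like to certify the improvement using the weak labels.

Charikar, Pabbaraju and Shiragur [CPS24] found such a certificate for regression. Suppose that the student projects the teacher onto a convex class containing the target. Then its *gain* over the teacher is at least its *misfit*, the mean squared distance between the two. Their finite-sample theorem covers a student trained on $n$ weak labels, over a class at squared distance $\varepsilon$ from the target. It states that, with probability $1-\delta$,

$$
\text{Gain}\ \ge\ \text{Misfit}-O(\sqrt\varepsilon)-O\Big(\frac{\mathcal C}{n}\Big)^{1/4}-O\Big(\frac{\log(1/\delta)}{n}\Big)^{1/4}. \tag{1}
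$$

Here the Rademacher complexity of the class is assumed to be $O(\sqrt{\mathcal C/n})$. The bound therefore weakens as the strong class grows, and it is vacuous once $\mathcal C\ge n$. This raises a question:

> *Is there a finite-sample misfit inequality that holds however rich the strong class is?*

We show that there is (Theorem 1). Up to the approximation error and a sampling term that does not depend on the class,

$$
\boxed{\ \text{Gain}\ \ge\ \text{Misfit}-O(\text{train–test gap on the weak labels})\ }
$$

Like the misfit, the gap can be measured on held-out weak labels.

The difficulty is that the gap is only a difference of two averages. A student might overfit on one part of the domain and do better on test data than on training data on another part. The two effects would cancel in the gap. They need not cancel in the gain, which weights the domain by the unknown errors of the teacher. We prove that least squares over a convex class cannot behave in this way, beyond a sampling error that is the same for all classes.

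Two modified students satisfy stronger bounds. Averaging over prefixes of the sample gives a sub-Gaussian confidence term (Theorem 2). Refitting on the weak label of the test input removes the gap as well (Theorem 3).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Misfit inequalities.** The closest result is (1), which is Theorem 2 of [CPS24]. Mulgund and Pabbaraju [MP25] extend the population inequality to Bregman divergences and to mixtures of strong models. Yao et al. [Y+25] study analogues for the KL divergence. Xu et al. [XYWL25] drop convexity and realizability in an inequality for expected risks. Their remainder involves the distance from the student to a posterior-mean teacher, which in general cannot be computed. Finite-sample results are also available for linear and random-feature students [D+25, LC26], where they depend on intrinsic or effective dimensions. To our knowledge, the error in the misfit inequality has not previously been bounded linearly by the realized train–test gap for arbitrary convex classes.

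**Techniques.** We borrow several ideas.

- Including the test input in the fit is the device of full conformal prediction [VGS05], and is related to the predictor of Forster and Warmuth [FW02]. Its analysis by exchangeability is classical [HLW94].
- Liang and Barber [LB23] derive training-conditional guarantees from an assumption of in-sample stability. Our second-moment bound uses stability of this kind, with the covariance argument from the theory of uniform stability [FV18, BKZ20].
- Our tail bound compares the values of two convex programs, in the spirit of [Cha14]. The comparison goes one coordinate at a time, like the proof of the contraction principle [LT91].
- Theorem 2 uses the forward and reverse martingales of Aden-Ali et al. [ACSZ23]. Proposition 4 uses a leverage argument of the kind found in [FW02, KL15].

### 2.2 Preliminaries

We use the model of [CPS24]. Inputs have distribution $P$. The target is $g^\star=f^\star\circ h^\star$ and the weak model is $w=f_w\circ h_w$. The strong model has a fixed representation $h_s$ and a convex set $\mathcal F_s$ of heads, so that

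$$V=\{f\circ h_s: f\in\mathcal F_s\}$$

is convex. As in (1), all these functions are uniformly bounded. After a common rescaling, they take values in $[0,1]$.

The inputs $x_1,\dots,x_n$ are i.i.d. from $P$ and are labeled by $w$. We write $P\phi$ and $P_n\phi$ for the population and sample means of a function $\phi$. Put $d_P(g,g')=P(g-g')^2$ and

$$
\mathrm{Gain}(g)=d_P(w,g^\star)-d_P(g,g^\star),\qquad \mathrm{Misfit}(g)=d_P(g,w).
$$

Fix any $v\in V$, for instance a best approximation of the target, and let $\varepsilon=d_P(v,g^\star)$. The *shortfall* of a predictor $g$ is

$$
\Delta(g)=\mathrm{Misfit}(g)-\mathrm{Gain}(g)-2\sqrt{\varepsilon\,\mathrm{Misfit}(g)}.
$$

When $\varepsilon=0$, the inequality $\Delta(g)\le0$ says that the gain is at least the misfit.

We assume that all quantities considered are measurable. The letter $C$ denotes an absolute constant that may change between occurrences.

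## 3 Results

Our main theorem concerns the same student as (1).

**Theorem 1 (Weak-to-Strong Generalization for Arbitrary Convex Classes).** *Let $V$ be any convex set of $[0,1]$-valued functions, and let $w$ and $g^\star$ be $[0,1]$-valued. Let $\hat g$ minimize $P_n(g-w)^2$ over $g\in V$, with ties broken arbitrarily. Define its train–test gaps*

$$
\Gamma_p=P|\hat g-w|^p-P_n|\hat g-w|^p,\qquad p=1,2.
$$

*For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
d_P(\hat g,g^\star)\le{}& d_P(w,g^\star)-d_P(\hat g,w)+2\sqrt{\varepsilon\, d_P(\hat g,w)}\\
&+2\Gamma_1+3\Gamma_2+\min\left\{\frac{24}{\sqrt{n\delta}},\ C\Big(\frac{\log(2/\delta)}{n}\Big)^{1/3}\right\}.
\end{aligned} \tag{2}
$$

The gaps are those of the solution actually returned. By Hoeffding's inequality, $n$ held-out weak labels estimate them to within $O(\sqrt{\log(2/\delta)/n})$. Given a bound on $\varepsilon$, the theorem therefore certifies the gain from weak labels alone.

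Theorem 1 implies (1). If $V$ has Rademacher complexity $O(\sqrt{\mathcal C/n})$, standard uniform convergence for Lipschitz losses bounds both gaps by $O(\sqrt{\mathcal C/n}+\sqrt{\log(2/\delta)/n})$. Both exponents $1/4$ in (1) then improve. Section 5 shows that (2) can be informative when uniform convergence fails. It also shows that the coefficient of $\Gamma_1$, the order $n^{-1/2}$ and the term in $\varepsilon$ are all optimal.

Averaging improves the dependence on $\delta$. The averaged student still belongs to $V$, and its certificate needs no held-out data to measure the gap.

**Theorem 2 (Weak-to-Strong Generalization with Averaging).** *In the setting of Theorem 1, let $n\ge2$ and $k=\lfloor n/2\rfloor$. Let $\hat g_m$ be a least squares solution computed from the first $m$ samples, and put*

$$
\bar g=\frac1k\sum_{m=n-k+1}^{n}\hat g_{m-1},\qquad
\bar\Gamma=\frac1k\sum_{m=n-k+1}^{n}\Big(|\hat g_{m-1}(x_m)-w(x_m)|-|\hat g_{m}(x_m)-w(x_m)|\Big).
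$$

*With probability at least $1-\delta$,*

$$\Delta(\bar g)\le 4\bar\Gamma+4\sqrt{2\log(2/\delta)/k}.$$

Now suppose that the weak model remains available at test time. On input $x$, the *refitted student* adds $(x,w(x))$ to its sample, runs least squares, and outputs the fitted value $\tilde g(x)$. (Section 4.1 defines this value even when the minimum is not attained.) Let $M_n=\inf_{g\in V}P_n(g-w)^2$ be the training misfit.

**Theorem 3 (Weak-to-Strong Generalization with Refitting).** *Let $V$ be convex and $n\ge1$.*

*(a) Assume only that $w$, $g^\star$ and the members of $V$ are square integrable. Then*

$$\mathbb E\,\Delta(\tilde g)\le0\qquad\text{and}\qquad \mathbb E\,\mathrm{Misfit}(\tilde g)=\mathbb E M_{n+1}\ge\mathbb E M_n.$$

*(b) If these functions are $[0,1]$-valued, then with probability at least $1-\delta$,*

$$\Delta(\tilde g)\le \frac{34}{\sqrt{n\delta}}\qquad\text{and}\qquad|\mathrm{Misfit}(\tilde g)-M_n|\le\frac{12}{\sqrt{n\delta}}.$$

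For a realizable target, the expected gain of $\tilde g$ is thus at least the expected training misfit, however badly ordinary least squares overfits.

Finally, comparing $\hat g$ with $\tilde g$ gives explicit bounds for finite-dimensional heads.

**Proposition 4 (Finite-Dimensional Heads).** *In the setting of Theorem 1, suppose that $V$ lies in a linear space of dimension $D$. Then*

$$
\mathbb E\,\Delta(\hat g)\le\frac{4D}{n+1},\qquad \mathbb E\max\{\Delta(\hat g),0\}\le\frac{4D}{n+1}+\frac{24}{\sqrt n}.
$$

## 4 Main Proof Technique

This section proves Theorem 1. The other results are proved in Appendix A.

Let $e=w-v$, so that $|e|\le1$, and define

$$Z(x,t)=t\,(t-e(x)).$$

For a function $\phi(x,t)$ and a residual function $a$, we write $\phi(a)$ for $x\mapsto\phi(x,a(x))$.

**Claim 5.** *Every square integrable predictor $g$ satisfies $\Delta(g)\le2PZ(w-g)$.*

*Proof.* Put $a=w-g$. Expanding the squares gives

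$$\mathrm{Misfit}(g)-\mathrm{Gain}(g)=2P[a^2-a(w-g^\star)]=2PZ(a)+2P[a(g^\star-v)].$$

Apply the Cauchy–Schwarz inequality to the last term. ∎

### 4.1 Adding One Point

For a finite list of inputs $(x_i)_{i\in J}$, let $K_J$ be the closure of

$$\{(w(x_i)-g(x_i))_{i\in J}:g\in V\}.$$

This is a compact convex subset of $[-1,1]^J$. Let $r^J$ be its unique point of least Euclidean norm. Every least squares solution on $J$ has residual vector $r^J$, and first-order optimality gives

$$
\langle r^J,u-r^J\rangle\ge0\qquad\text{for all }u\in K_J. \tag{3}
$$

Taking $u=(e(x_i))_{i\in J}$ yields the projection inequality of [CPS24] on the sample:

$$
\sum_{i\in J}Z(x_i,r_i^J)\le0. \tag{4}
$$

By compactness, deleting coordinate $j$ maps $K_{J\cup\{j\}}$ onto $K_J$. A vector $u$ as in the next lemma therefore always exists.

**Lemma 6.** *Let $j\notin J$ and $r=r^{J\cup\{j\}}$. Let $u\in K_{J\cup\{j\}}$ agree with $r^J$ on $J$. Then*

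$$
\sum_{i\in J}(r_i^J-r_i)^2\le r_j(u_j-r_j)\le\frac14.
$$

*In particular, $r_j$ lies between $0$ and $u_j$.*

*Proof.* By (3), $\langle r,u-r\rangle\ge0$ and $\sum_{i\in J}u_i(r_i-u_i)\ge0$. Adding these gives the first inequality. The second follows from $r_j(u_j-r_j)\le u_j^2/4$. The last assertion is equivalent to $r_j(u_j-r_j)\ge0$. ∎

Let $\rho(x)$ be the last coordinate of the least-norm residual vector for the list $(x_1,\dots,x_n,x)$. The refitted student is defined by $\tilde g=w-\rho$. Write $\hat a=w-\hat g$. Taking $u$ in Lemma 6 to be the residual vector of $\hat g$, we find that

$$
\rho(x)\text{ lies between }0\text{ and }\hat a(x),\quad\text{for every }x. \tag{5}
$$

The next lemma says that the training residuals of $\hat g$ behave like the test residuals of $\tilde g$. Below, $\|\cdot\|_{L^2}$ is the norm over the draw of the sample.

**Lemma 7 (Second Moment).** *Let $\phi(x,t)$ be $\kappa$-Lipschitz in $t\in[-1,1]$, with $\phi(x,0)=0$. Then*

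$$
\Big\|P\phi(\rho)-\frac1n\sum_{i=1}^n\phi(x_i,r_i^{[n]})\Big\|_{L^2}\le\frac{4\kappa}{\sqrt n}.
$$

*Proof.* We may take $\kappa=1$, so that $|\phi|\le1$. Let $N=n+1$ and draw one more input $x_N$. Let $\mathbb E_i$ denote integration over $x_i$ alone. For distinct $i,j\in[N]$, put

$$
q_i=\phi(x_i,r_i^{[N]}),\qquad q_i^j=\phi(x_i,r_i^{[N]\setminus\{j\}}),\qquad m_i=\mathbb E_iq_i,\qquad m_i^j=\mathbb E_iq_i^j.
$$

The quantity to be bounded is $m_N-\frac1n\sum_{i\le n}q_i^N$.

Lemma 6 gives $\sum_{i\ne j}(q_i-q_i^j)^2\le1/4$ for each $j$. By exchangeability,

$$
\|q_i-q_i^j\|_{L^2}\le\frac1{2\sqrt n}. \tag{6}
$$

Both $m_i^j$ and $m_j^i$ are obtained by adding one fresh input to the list $[N]\setminus\{i,j\}$ and integrating over it. Hence $m_i^j=m_j^i$. Together with (6) and Jensen's inequality, this gives

$$
\|m_i-m_N\|_{L^2}\le\frac1{\sqrt n}\qquad\text{for all }i. \tag{7}
$$

Next let $\xi_i=q_i-m_i$ and $\xi_i^j=q_i^j-m_i^j$. Both have zero mean under $\mathbb E_i$, and $\xi_i^j$ does not depend on $x_j$. The products $\xi_i^j\xi_j$, $\xi_i\xi_j^i$ and $\xi_i^j\xi_j^i$ therefore have mean zero. Centering by $\mathbb E_i$ is an $L^2$ contraction, so (6) gives

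$$
\mathbb E\,\xi_i\xi_j=\mathbb E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\frac1{4n}.
$$

Since $\mathbb E\xi_i^2\le1$, we obtain

$$
\Big\|\frac1N\sum_{i\le N}(q_i-m_i)\Big\|_{L^2}\le\sqrt{\frac5{4N}}. \tag{8}
$$

Finally, Lemma 6 and the Cauchy–Schwarz inequality give

$$
\Big|\frac1N\sum_{i\le N}q_i-\frac1n\sum_{i\le n}q_i^N\Big|\le\frac2N+\frac1{2\sqrt n}\le\frac3{2\sqrt n}. \tag{9}
$$

The bounds (7), (8) and (9) sum to less than $4/\sqrt n$. ∎

### 4.2 Comparing Two Convex Programs

To obtain exponential tails, we split the squared loss into two convex pieces. We then compare least squares with a program that evaluates one piece on the test points instead of the training points.

**Lemma 8 (Comparison).** *Let $K\subset\mathbb R^N$ be nonempty, compact and convex. Let $A_i,G_i:\mathbb R\to\mathbb R$ be convex functions minimized at $0$, and define*

$$
\Phi(\sigma,\sigma')=\min_{r\in K}\sum_{i=1}^N\big(\sigma_iA_i(r_i)+\sigma_i'G_i(r_i)\big).
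$$

*If $\sigma$ is uniform on $\{0,1\}^N$, then $\mathbb E\,\Phi(\sigma,\sigma)\le\mathbb E\,\Phi(\sigma,\mathbf 1-\sigma)$.*

*Proof.* Fix $i$, and fix $(\sigma_j,\sigma_j')\in\{0,1\}^2$ for all $j\ne i$. The terms with $j\ne i$ sum to a convex function $R(r)$. Let $\Phi_{\alpha\beta}$ be the optimal value when $(\sigma_i,\sigma_i')=(\alpha,\beta)$. Let $u$ attain $\Phi_{10}$ and let $u'$ attain $\Phi_{01}$.

Choose $z$ on the segment $[u,u']$ with $|z_i|$ smallest, and put $z'=u+u'-z$. Both points lie in $K$, and convexity gives $R(z)+R(z')\le R(u)+R(u')$. The number $z_i$ lies between $0$ and $u_i$, and also between $0$ and $u_i'$. Hence $A_i(z_i)\le A_i(u_i)$ and $G_i(z_i)\le G_i(u_i')$. It follows that

$$
\Phi_{11}+\Phi_{00}\le R(z)+A_i(z_i)+G_i(z_i)+R(z')\le\Phi_{10}+\Phi_{01}.
$$

Thus changing $\sigma_i'$ from $\sigma_i$ to $1-\sigma_i$ cannot decrease the expectation. Make this change for $i=1,\dots,N$ in turn. ∎

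We also use Talagrand's concentration inequality ([Tal95]; see [Tao12, Theorem 2.1.13]). There are absolute constants $C,c>0$ with the following property. If $F:\mathbb R^N\to\mathbb R$ is convex or concave, and is $\Lambda$-Lipschitz in the Euclidean norm, then for $\sigma$ uniform on $\{0,1\}^N$ and all $t>0$,

$$
\Pr\big(|F(\sigma)-\mathbb EF(\sigma)|\ge t\Lambda\big)\le C\exp(-ct^2). \tag{10}
$$

**Lemma 9 (Random Halves).** *Let $N=2n$ and $1\le L\le n$. Let $K\subset[-1,1]^N$ be nonempty, compact and convex. Given $e_1,\dots,e_N\in[-1,1]$, put $\psi_i(t)=|t|+e_it+t^2/2$. Let $I$ be a uniformly random $n$-element subset of $[N]$. With probability at least $1-Cn^2\exp(-L)$, every minimizer $r$ of $\sum_{i\in I}r_i^2$ over $K$ satisfies*

$$
\frac1n\sum_{i\in I}\psi_i(r_i)-\frac1n\sum_{i\notin I}\psi_i(r_i)\le C\Big(\frac Ln\Big)^{1/3}.
$$

*Proof.* We first take $I=\{i:\sigma_i=1\}$ with $\sigma$ uniform on $\{0,1\}^N$, and condition on $|I|=n$ at the end. Put $\eta_i=2\sigma_i-1$ and $B_i(t)=|t|+e_it$. Let $b$ be the least-norm point of $K$. For now, fix an integer $m\in[1,4N]$ and set

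$$
K^{(m)}=\{r\in K:\|r-b\|^2\le m\},\qquad \tau=(mL)^{1/4}/\sqrt N.
$$

*Step 1: splitting the square.* Define $G_i$ and $A_i$ by

$$
G_i(t)=(1+e_i\operatorname{sgn}t)\int_0^{|t|}\min\{s,\tau\}\,ds,\qquad A_i(t)=t^2-G_i(t).
$$

The derivative $G_i'$ is nondecreasing, is $2$-Lipschitz, and vanishes at $0$. So $G_i$ and $A_i$ are convex and minimized at $0$. Both $G_i'(t)$ and $A_i'(t)$ lie between $0$ and $2t$, so $A_i+G_i$ and $A_i-G_i$ are $2$-Lipschitz on $[-1,1]$. Moreover,

$$
0\le\tau B_i(t)-G_i(t)\le\tau^2\qquad\text{for all }t. \tag{11}
$$

*Step 2: comparing the optimal values.* Define $\Phi$ as in Lemma 8, using the set $K^{(m)}$ and the functions $A_i-A_i(b_i)$ and $G_i-G_i(b_i)$. As functions of $\sigma\in\mathbb R^N$, both $\Phi(\sigma,\sigma)$ and $\Phi(\sigma,\mathbf 1-\sigma)$ are minima of affine functions. By Step 1, the gradients of these affine functions have norm at most $2\|r-b\|\le2\sqrt m$. Both minima are therefore concave and $2\sqrt m$-Lipschitz. By Lemma 8 and (10), with probability at least $1-C\exp(-L)$,

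$$
\Phi(\sigma,\sigma)-\Phi(\sigma,\mathbf 1-\sigma)\le C\sqrt{mL}. \tag{12}
$$

Suppose that $r$ minimizes $\sum_i\sigma_ir_i^2$ over $K$ and lies in $K^{(m)}$. Then $r$ attains $\Phi(\sigma,\sigma)$ and is feasible for $\Phi(\sigma,\mathbf 1-\sigma)$. So (12) implies

$$\sum_i\eta_i\big(G_i(r_i)-G_i(b_i)\big)\le C\sqrt{mL}.$$

Using (11), the choice of $\tau$, and Young's inequality, we get

$$
\sum_i\eta_i\big(B_i(r_i)-B_i(b_i)\big)\le\frac{C\sqrt{mL}}\tau+N\tau\le C\sqrt N(mL)^{1/4}\le\frac m2+CN^{2/3}L^{1/3}. \tag{13}
$$

By a union bound, (12) holds for all $m\in\{1,\dots,4N\}$ with probability at least $1-CN\exp(-L)$. We work on this event.

*Step 3: choosing the radius.* Let $r$ be any minimizer. Optimality of $b$ gives $\langle b,r-b\rangle\ge0$, and optimality of $r$ gives $\sum_i\sigma_i(r_i^2-b_i^2)\le0$. Since $1=2\sigma_i-\eta_i$,

$$
\|r-b\|^2\le\sum_i(r_i^2-b_i^2)\le-\sum_i\eta_i(r_i^2-b_i^2).
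$$

Let $m$ be the least positive integer with $r\in K^{(m)}$. Then $m\le4N$ and $m\le1-\sum_i\eta_i(r_i^2-b_i^2)$. Substituting in (13) gives

$$
\sum_i\eta_i\big(\psi_i(r_i)-\psi_i(b_i)\big)\le\frac12+CN^{2/3}L^{1/3}.
$$

The vector $b$ does not depend on $\sigma$. By Hoeffding's inequality, except with probability $\exp(-L)$,

$$\sum_i\eta_i\psi_i(b_i)\le C\sqrt{NL}\le CN^{2/3}L^{1/3}.$$

Adding the last two displays and dividing by $n$ gives the required inequality.

Finally, $\Pr(|I|=n)\ge1/(N+1)$. Conditioning on this event multiplies the failure probability by at most $N+1$. ∎

### 4.3 Proof of Theorem 1

Define

$$
\psi(x,t)=|t|+e(x)t+t^2/2,\qquad W=P_n\psi(\hat a)-P\psi(\hat a).
$$

Then $W=(P_n-P)(e\hat a)-\Gamma_1-\Gamma_2/2$. By (4), $P_nZ(\hat a)\le0$. Claim 5 therefore gives

$$
\Delta(\hat g)\le2(P-P_n)Z(\hat a)=2\Gamma_2+2(P_n-P)(e\hat a)=2\Gamma_1+3\Gamma_2+2W. \tag{14}
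$$

The two terms of the minimum in (2) are deterministic. It suffices to show that each one separately bounds $2W$ with probability at least $1-\delta$.

*The first bound.* Since $|e|\le1$, the function $\psi(x,\cdot)$ is convex and minimized at $0$. By (5), $P\psi(\hat a)\ge P\psi(\rho)$, and so

$$W\le P_n\psi(\hat a)-P\psi(\rho).$$

The function $\psi(x,\cdot)$ is $3$-Lipschitz on $[-1,1]$. By Lemma 7, the right side has $L^2$ norm at most $12/\sqrt n$. Markov's inequality for its square gives $2W\le24/\sqrt{n\delta}$ with probability at least $1-\delta$.

*The second bound.* If $\delta\ge n^{-1/3}$, then $(n\delta)^{-1/2}\le n^{-1/3}$ and the first bound suffices. Otherwise put $L=\log(C_0n^2/\delta)$, where $C_0$ is a large absolute constant. Since $n<\delta^{-3}$, we have $1\le L\le C\log(2/\delta)$. If $L>n$, the bound is trivial because $0\le\psi\le5/2$. So assume $L\le n$.

Draw fresh inputs $x_{n+1},\dots,x_{2n}$. Conditionally on all $2n$ inputs, apply Lemma 9 with $K=K_{[2n]}$ and $e_i=e(x_i)$. By exchangeability, its conclusion has the same overall probability for $I=[n]$ as for a random $I$. The vector $(\hat a(x_i))_{i\le2n}$ lies in $K$ and is a minimizer for $I=[n]$. Hence, except with probability $Cn^2\exp(-L)$,

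$$
P_n\psi(\hat a)\le\frac1n\sum_{i=n+1}^{2n}\psi(x_i,\hat a(x_i))+C(L/n)^{1/3}.
$$

The fresh inputs are independent of $\hat g$. By Hoeffding's inequality, the average on the right is at most $P\psi(\hat a)+C\sqrt{L/n}$, except with probability $\exp(-L)$. For $C_0$ large enough, the two failure probabilities sum to at most $\delta$. Outside these events, $W\le C(L/n)^{1/3}\le C(\log(2/\delta)/n)^{1/3}$. Substituting in (14) proves (2). ∎

## 5 Examples

The following examples test each term of our bounds. Except in Section 5.3, we take $v=g^\star$, so that $\varepsilon=0$.

### 5.1 The Gap in Absolute Loss

Let $P$ be nonatomic and let $V$ contain all measurable $[0,1]$-valued functions. Take $g^\star\equiv0$ and $w\equiv1-\gamma$, with $\gamma\in(0,1)$. The function $\hat g$ that equals $w$ on the sample and $1$ elsewhere is a least squares solution. For every $n$,

$$\Delta(\hat g)=2\gamma,\qquad\Gamma_1=\gamma,\qquad\Gamma_2=\gamma^2.$$

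Let $n\to\infty$ and then $\gamma\to0$. This shows that the coefficient $2$ of $\Gamma_1$ cannot be lowered, whatever constant multiplies $\Gamma_2$. In particular, no multiple of the squared-loss gap alone suffices.

### 5.2 The Sampling Error

Let $V$ be the constants in $[0,1]$ and let $g^\star\equiv0$. Let $w$ take the values $0$ and $1$ with equal probability. With $u=P_nw-1/2$, we have $\hat g\equiv1/2+u$ and

$$\Delta(\hat g)=u+2u^2,\qquad\Gamma_1=\Gamma_2=2u^2.$$

Since $\sqrt n\,u$ converges in distribution to $\mathcal N(0,1/4)$, the gaps have order $1/n$, while the shortfall has order $n^{-1/2}$. For fixed $\delta<1/2$, the last term of (2) therefore cannot be $o(n^{-1/2})$, whatever constants multiply the gaps. The same example shows that the order $n^{-1/2}$ in Proposition 4 is necessary.

### 5.3 The Approximation Error

Let $V=\{0\}$, $w\equiv\gamma$ and $g^\star\equiv\sqrt\varepsilon$. Both gaps vanish, and

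$$\mathrm{Misfit}(\hat g)-\mathrm{Gain}(\hat g)=2\gamma\sqrt\varepsilon=2\sqrt{\varepsilon\,\mathrm{Misfit}(\hat g)}.$$

So the term in $\varepsilon$ is attained exactly.

### 5.4 Rich Classes

The gaps can vanish when uniform convergence fails. Let $P$ be nonatomic, let $V$ contain all measurable $[1/2,1]$-valued functions, and let $w\equiv0$. The Rademacher complexity of $V$ is $1/4$ for every $n$. Yet the solution $\hat g\equiv1/2$ has $\Gamma_1=\Gamma_2=0$, and Theorem 1 certifies a gain of $1/4-o(1)$ for each target in $V$.

On the other hand, Theorem 3 does need the teacher at test time. Take $D\le n+1$ inputs, of which $D-1$ have mass $1/(n+1)$ each. Let $V$ be all $[0,1]$-valued functions on them, and draw $w=g^\star$ uniformly from $\{0,1\}^D$. A student $g$ that sees only the $n$ labeled samples has expected squared error at least $1/4$ at each unseen input. Since $\Delta(g)=2d_P(g,w)$ here, some teacher forces

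$$
\mathbb E\,\Delta(g)\ge\frac{D-1}{2(n+1)}\Big(1-\frac1{n+1}\Big)^n\ge\frac{D-1}{6(n+1)}.
$$

Thus the order $D/n$ in Proposition 4 is optimal among all such students.

## 6 Conclusion

The finite-sample misfit inequality holds for every bounded convex class, with the student's own train–test gap in place of a complexity term. If the teacher can be consulted at test time, refitting removes the gap too.

Several limitations remain. Theorem 1 has the optimal order in $n$ at fixed confidence, but we have not proved that its dependence on $\delta$ is optimal. We obtain $\sqrt{\log(2/\delta)/n}$ only for the averaged student, and we leave open whether plain least squares attains it. We make no optimality claim for the coefficient of $\Gamma_2$. As in the statement of (1), the target is fixed before the sample is drawn. Finally, our proofs use convexity and the squared loss, and a version for the Bregman divergences of [MP25] would be of interest.

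## A Averaging, Refitting and Finite-Dimensional Heads

We use one elementary estimate. Let $a=w(x)-g(x)$ for some $g\in V$. Then $|a|\le1$ and $|a-e(x)|=|v(x)-g(x)|\le1$, so $|Z(x,a)|\le1$. If $b$ lies between $0$ and $a$, then

$$
Z(x,a)-Z(x,b)=(a-b)\big(a-e(x)+b\big)\le2|a-b|=2(|a|-|b|). \tag{15}
$$

**Proof of Theorem 2.** All sums run over $m=n-k+1,\dots,n$. Put

$$a_m=w(x_m)-\hat g_{m-1}(x_m),\qquad b_m=w(x_m)-\hat g_m(x_m)=r_m^{[m]},$$

and let $t=\sqrt{2\log(2/\delta)/k}$.

The variable $Z(x_m,a_m)$ lies in $[-1,1]$. Its conditional mean given $x_1,\dots,x_{m-1}$ is $PZ(w-\hat g_{m-1})$. By convexity of $Z(x,\cdot)$ and the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$
PZ(w-\bar g)\le\frac1k\sum_mPZ(w-\hat g_{m-1})\le\frac1k\sum_mZ(x_m,a_m)+t.
$$

By Lemma 6, $b_m$ lies between $0$ and $a_m$. So (15) gives

$$
\frac1k\sum_mZ(x_m,a_m)\le\frac1k\sum_mZ(x_m,b_m)+2\bar\Gamma.
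$$

Let $\mathcal G_m$ be generated by the multiset $\{x_1,\dots,x_m\}$ and by $x_{m+1},\dots,x_n$. These σ-fields increase as $m$ decreases. The variable $Z(x_m,b_m)\in[-1,1]$ is $\mathcal G_{m-1}$-measurable. By exchangeability and (4),

$$
\mathbb E[Z(x_m,b_m)\mid\mathcal G_m]=\frac1m\sum_{i=1}^mZ(x_i,r_i^{[m]})\le0.
$$

The Azuma–Hoeffding inequality in reverse order gives $\frac1k\sum_mZ(x_m,b_m)\le t$ with probability at least $1-\delta/2$. On the intersection of the two events, Claim 5 yields $\Delta(\bar g)\le4\bar\Gamma+4t$. ∎

**Proof of Theorem 3.** (a) Without boundedness, $K_J$ is still closed and convex. So $r^J$ and $\rho$ are well defined, and (3) and (4) hold. Draw one more input, and let $N=n+1$ and $r=r^{[N]}$. Since $\|r\|^2\le\sum_{i\le N}e(x_i)^2$, all the expectations below are finite. By exchangeability and (4),

$$
\mathbb E\,PZ(\rho)=\mathbb E\,Z(x_N,r_N)=\mathbb E\,\frac1N\sum_{i\le N}Z(x_i,r_i)\le0. \tag{16}
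$$

Claim 5 now gives $\mathbb E\Delta(\tilde g)\le0$. In the same way,

$$\mathbb E\,\mathrm{Misfit}(\tilde g)=\mathbb E\,r_N^2=\mathbb E\|r\|^2/N=\mathbb EM_{n+1}.$$

The first $n$ coordinates of $r$ form a point of $K_{[n]}$. Hence $\mathbb EM_n\le\mathbb E\frac1n\sum_{i\le n}r_i^2=\mathbb EM_{n+1}$.

(b) Apply Lemma 7 to $Z$ with $\kappa=3$, and to $t^2$ with $\kappa=2$. Use (4), and apply Markov's inequality to each squared deviation at level $\delta/2$. With probability at least $1-\delta$,

$$PZ(\rho)\le\frac{12\sqrt2}{\sqrt{n\delta}}\qquad\text{and}\qquad|P\rho^2-M_n|\le\frac{8\sqrt2}{\sqrt{n\delta}}.$$

The result follows from Claim 5, since $24\sqrt2<34$ and $8\sqrt2<12$. ∎

**Proof of Proposition 4.** By Claim 5, (5) and (15),

$$\Delta(\hat g)\le2PZ(\rho)+4P|\hat a-\rho|.$$

The first term has nonpositive mean by (16). Its positive part has mean at most $24/\sqrt n$, by (4) and Lemma 7. It remains to show that $\mathbb E\,P|\hat a-\rho|\le D/N$, where $N=n+1$.

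Draw one more input $x_N$, and let $r=r^{[N]}$ and $u=(\hat a(x_i))_{i\le N}$. Adding $(u_N-r_N)^2$ to both sides of the first inequality of Lemma 6 gives

$$\|u-r\|^2\le u_N(u_N-r_N)\le|u_N-r_N|.$$

The vector $u-r$ lies in the span of $\{(g(x_i))_{i\le N}:g\in V\}$, which has dimension at most $D$. Let $H$ be the orthogonal projector onto this span. By the Cauchy–Schwarz inequality,

$$(u_N-r_N)^2\le H_{NN}\|u-r\|^2\le H_{NN}|u_N-r_N|.$$

Thus $|\hat a(x_N)-\rho(x_N)|\le H_{NN}$. By exchangeability, $\mathbb EH_{NN}=\mathbb E\operatorname{tr}(H)/N\le D/N$. ∎
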